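# Completing One Square: A Short Proof of the F-Divergence Lower Bound behind Fed-FA

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server sees the parameters of its clients but not their data. The Fed-FA defense of Zhang et al. links the two by a theorem: the f-divergence between a client's data and the merged data is at least $(1+o(1))f''(1)/2$ times a Hessian-weighted squared parameter shift. The existing proof imports an expansion of the optimal parameter under distribution shift, and then solves a variational problem with Lagrange multipliers. We show that both steps can be dropped. The theorem follows by expanding one square built from a single directional derivative of the loss. The proof uses no auxiliary lemma, solves no optimization problem, and inverts no matrix. We also verify that the constant is tight. When gradients are bounded, as on a finite dataset, the same square removes the assumption that the distribution shift is small.

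## 1 Introduction

A backdoor client differs from a clean client in its data, which the server cannot inspect. Zhang et al. [10] therefore score each client by the f-divergence indicator $\mathcal I=\sum_k H_k^*\delta_k^2$. Here $\delta$ is the shift of the client's optimal parameter from the optimum $\theta^*$ on the merged data, and the $H_k^*$ are diagonal Hessian entries. Their main result [10, Theorem 1] justifies this score: it bounds from below the divergence between the client distribution $q$ and the merged distribution $p$.

Their proof has two stages. It first expresses $\delta$ in terms of $r=q/p-1$, using a lemma from [11]. It then minimizes $\mathbb E_p[r^2]$ over all functions $r$ compatible with that expression. In effect, it determines how the optimum responds to every small distribution shift and then finds the cheapest shift. A lower bound requires much less.

**Present work.** We differentiate the loss in the direction $\delta$, at the *client's* optimum:

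$$g(z)=\delta^{\mathrm T}\nabla\mathcal L(\theta^*+\delta;z).$$

This function has mean exactly zero under $q$, so nothing has to be expanded under $q$. Under $p$, its mean and its second moment are both $(1+o(1))\mathcal I$. Hence

$$0\le \mathbb E_p[(r+g)^2]=\mathbb E_p[r^2]-2\mathbb E_p[g]+\mathbb E_p[g^2]=\mathbb E_p[r^2]-(1+o(1))\mathcal I ,$$

and the Taylor expansion of $f$ at $1$ gives the theorem. The complete proof is in Appendix A.3.

Two further results complement it, and neither is used in that proof. Theorem 2 attains the constant with genuine probability distributions. Theorem 3 allows large distribution shifts.

## 2 Background and related work

In this section, we review the existing proof and then the classical ideas on which ours is built.

### 2.1 Parameter shifts under distribution shifts

Zhang, Luo, Su and Sun [11, Theorem 2] give the influence-function expansion

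$$\delta=-H^{-1}\mathbb E_p[r\,\nabla\mathcal L(\theta^*;z)]+o(\|\delta\|)\tag{1}$$

for small $r$, where $H$ is the Hessian on the merged data. They also bound the Euclidean norm of $\delta$ in terms of the f-divergence. Zhang et al. [10] combine (1) with a Lagrangian calculation to reach the Hessian-weighted bound. Theirs is the only published proof of that statement known to us.

### 2.2 Divergence bounds from moments

**Test functions.** Bounding $\mathbb E_p[r^2]$ by the change in the mean of a test function goes back to Hammersley [6] and Chapman and Robbins [3]. Our square is the easy direction of the dual formula for the $\chi^2$-divergence [2, Lemma 2.5]. Agrawal and Horel [1] develop such bounds for general $f$.

**Optimality as a moment condition.** Empirical likelihood treats an estimating equation at a candidate parameter as a linear constraint on the distribution [8]. Lam and Zhou [7] apply this to first-order optimality conditions. Two exact formulas are closest to our argument. Gupta and Rothenhäusler [5, Corollary 5.1] express the Kullback-Leibler cost of moving a convex risk minimizer through an optimization over a multiplier vector, with the gradient evaluated at the new minimizer. Broniatowski and Leorato [2, Proposition 3.1] compute the $\chi^2$ cost of linear constraints on signed measures through an inverse covariance matrix.

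We claim none of these ideas as new. Our observation is that, under the Fisher assumption of [10], the multiplier can simply be taken to be $\delta$, up to sign and scale. This choice loses nothing to leading order and leaves nothing to solve.

## 3 Methodology

In this section, we fix the setting, state the lower bound, and give the two complements. Detailed assumptions and all proofs are in Appendix A.

### 3.1 Setting

Let $\mathcal L(\theta;z)$ be the loss of $\theta\in\mathbb R^d$ on a sample $z$, and write $\mathcal L(\theta;p)=\mathbb E_p[\mathcal L(\theta;z)]$. All gradients are taken in $\theta$. As in [10], the client distribution $q$ has a density ratio $1+r=q/p$ with respect to the merged distribution, and

$$\theta^*\in\arg\min_\theta\mathcal L(\theta;p),\qquad \theta^*+\delta\in\arg\min_\theta\mathcal L(\theta;q).\tag{2}$$

For a convex $f$ with $f(1)=0$ and $f''(1)>0$, the divergence and the indicator are

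$$D_f(q\|p)=\mathbb E_p[f(1+r)],\qquad \mathcal I=\delta^{\mathrm T}H\delta,\qquad H=\nabla^2\mathcal L(\theta^*;p).$$

Zhang et al. take $H=\operatorname{diag}(H_1^*,\dots,H_d^*)$ with $H_k^*>0$, so that $\mathcal I=\sum_kH_k^*\delta_k^2$. We allow any positive definite $H$. Like them, we assume a smooth loss and the Fisher information identity (Assumptions A.1 and A.2). In all limits, $p$, $\mathcal L$ and $f$ are fixed.

### 3.2 Bounding the divergence with one test function

**Preparation for Theorem 1.** The $o(1)$ in [10] refers to small shifts. The loss is expanded for small $\delta$, while their Lemma A.1 and Eqs. (19)–(21) take $r(z)$ to be small. We write this limit explicitly.

**Theorem 1** (F-Divergence Lower Bound [10])**.** *Under (2), as $\delta\to0$ and $\|r\|_\infty\to0$,*

$$D_f(q\|p)\ \ge\ (1+o(1))\,\frac{f''(1)}{2}\,\mathcal I .\tag{3}$$

### 3.3 Verification of tightness

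The calculation in [10] also identifies the right side of (3) as a minimum. It does so after replacing (2) by a linearized first-order condition, and without imposing $q\ge0$. We recover this conclusion with the exact first-order condition and with $q\ge0$.

**Theorem 2** (Tightness)**.** *For all small $\delta\ne0$ there is a probability distribution $q$ with $\mathbb E_q[\nabla\mathcal L(\theta^*+\delta;z)]=0$ such that, as $\delta\to0$,*

$$\|r\|_\infty\to0,\qquad D_f(q\|p)=(1+o(1))\,\frac{f''(1)}2\,\mathcal I .$$

*If the loss is convex in $\theta$, then $\theta^*+\delta$ is a global minimizer of $\mathcal L(\cdot\,;q)$. If the dataset is finite and the loss is $C^2$ near $\theta^*$, it is a strict local minimizer.*

### 3.4 Extension to large distribution shifts

A poisoned sample held by just one of $n$ equally large clients has $r(z)=n-1$. It is therefore useful to have the bound without any smallness condition on $r$.

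**Theorem 3** (Arbitrary Distribution Shifts)**.** *Suppose $\|\nabla\mathcal L(\theta;z)\|\le B$ for all $z$ and all $\theta$ near $\theta^*$. Then (3) holds as $\delta\to0$, uniformly over all $q$ satisfying (2).*

On a finite dataset, such a constant $B$ always exists.

## 4 Analysis

In this section, we compare the proof with other routes to Theorem 1. We then show that some condition beyond $\delta\to0$ is necessary.

### 4.1 Comparison with other proofs

Table 1 lists the original proof and two natural alternatives that can be assembled from the literature. Every route uses the same Taylor expansion of $f$, so the difference lies in how $\mathbb E_p[r^2]$ is bounded.

*Table 1: Steps used to bound $\mathbb E_p[r^2]$, including those inside cited results.*

| Route | Expands the client's optimality condition | Solves an optimization problem | Inverts a matrix |
|---|---|---|---|
| Original proof [10, 11] | yes | yes | yes |
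| Expansion (1), then Cauchy-Schwarz | yes | no | yes |
| Projection formula [2], then its expansion in $\delta$ | no | yes | yes |
| **One square (Appendix A.3)** | **no** | **no** | **no** |

**Why evaluate at the client's optimum?** Replacing the Lagrangian by Cauchy-Schwarz shortens the original proof but leaves (1) to be proved. The usual derivation linearizes the client's optimality condition, controls the remainder as $q$ varies, and compares the client's Hessian with $H$. At $\theta^*+\delta$, the exact equation $\mathbb E_q[g]=0$ replaces all three steps. The remaining errors in the moments of $g$ do not depend on $q$, which is also why Theorem 3 follows so quickly.

### 4.2 Necessity of a side condition

Theorem 1 assumes a small $r$, and Theorem 3 assumes bounded gradients. The bound can fail if both conditions are dropped.

Take $p=N(0,1)$ and $\mathcal L(\theta;z)=(\theta-z)^2/2$. Our assumptions hold with $\theta^*=0$ and $H=1$. For $0<\delta<1$, the distribution

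$$q=(1-\delta^3)\,p+\delta^3N(\delta^{-2},1)$$

has mean $\delta$, so it satisfies (2). For $f(x)=(\sqrt x-1)^2\le|x-1|$ we get $D_f(q\|p)\le2\delta^3$, whereas the right side of (3) is $(1+o(1))\delta^2/4$.

## 5 Broader impact and limitations

**Broader impact.** The proof makes the basis of the Fed-FA indicator easy to check. It leaves the algorithm unchanged.

**Limitations.** Like the original, the bound is local in $\delta$ and relies on the Fisher identity. For nonconvex losses, Theorem 2 makes no claim of global optimality. We do not revisit the separate results of [10] on Hessian estimation and Byzantine resilience.

## 6 Conclusion

The f-divergence lower bound behind Fed-FA reduces to $\mathbb E_p[(r+g)^2]\ge0$, where $g$ is the derivative of the loss along the parameter shift at the client's optimum. This gives the sharp constant, covers non-diagonal Hessians, and extends to arbitrary distribution shifts when gradients are bounded.

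## A Theoretical details

### A.1 Conditions on the divergence

As in [10], $f$ is convex, $f(1)=0$, and

$$f(1+t)=f'(1)\,t+(1+o(1))\,\frac{f''(1)}2\,t^2\quad(t\to0),\qquad f''(1)>0.\tag{4}$$

The value $f(0)$ is the limit from the right and may be $+\infty$.

### A.2 Detailed assumptions

**Assumption A.1** (Smoothness)**.** *The losses $\mathcal L(\cdot\,;z)$ and $\mathcal L(\cdot\,;p)$ are differentiable on a neighborhood of $\theta^*$ and twice differentiable at $\theta^*$. On that neighborhood, the gradient commutes with $\mathbb E_p$ and $\mathbb E_q$. The matrix $H$ is positive definite.*

**Assumption A.2** (Fisher Information)**.** *The matrix $F(\theta)=\mathbb E_p[\nabla\mathcal L(\theta;z)\nabla\mathcal L(\theta;z)^{\mathrm T}]$ is continuous at $\theta^*$, and $F(\theta^*)=H$.*

These are the two assumptions of [10], with diagonality removed and the regularity written out. Gradients and expectations are exchanged there without comment, for example in their Eq. (25). Their Fisher assumption identifies $F(\theta)$ with the Hessian at a general $\theta$, so continuity of $F$ is continuity of that Hessian.

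On a finite dataset, the exchange and the continuity are both automatic. For general $p$, the remark in Appendix A.3 covers a reading of [10] in which continuity is not assumed.

Since $H$ is positive definite, any $o(\|\delta\|^2)$ term is $o(\mathcal I)$.

### A.3 Proof of Theorem 1

*Proof.* Let $g(z)=\delta^{\mathrm T}\nabla\mathcal L(\theta^*+\delta;z)$. By (2), $\nabla\mathcal L(\theta^*+\delta;q)=0$ and $\nabla\mathcal L(\theta^*;p)=0$. The latter gives $\nabla\mathcal L(\theta^*+\delta;p)=H\delta+o(\|\delta\|)$. Therefore

$$\mathbb E_q[g]=0,\qquad \mathbb E_p[g]=(1+o(1))\mathcal I,\qquad \mathbb E_p[g^2]=\delta^{\mathrm T}F(\theta^*+\delta)\delta=(1+o(1))\mathcal I.\tag{5}$$

Since $(r+g)^2\ge0$ and $\mathbb E_p[rg]=\mathbb E_q[g]-\mathbb E_p[g]=-\mathbb E_p[g]$,

$$\mathbb E_p[r^2]\ \ge\ 2\mathbb E_p[g]-\mathbb E_p[g^2]=(1+o(1))\mathcal I .$$

Finally, $\mathbb E_p[r]=0$ and $\|r\|_\infty\to0$, so averaging (4) at $t=r(z)$ gives

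$$D_f(q\|p)=(1+o(1))\,\frac{f''(1)}2\,\mathbb E_p[r^2]\ \ge\ (1+o(1))\,\frac{f''(1)}2\,\mathcal I.\qquad\square$$

**Remark.** One may instead read [10] as assuming only $F(\theta^*)=H$, together with a Taylor expansion of the gradient that holds in $L^1(p)$. The same square then works with $g_0=\delta^{\mathrm T}\nabla\mathcal L(\theta^*;z)$. Indeed, $\mathbb E_p[g_0^2]=\mathcal I$ and $\mathbb E_p|g-g_0|=O(\|\delta\|^2)$. Hence $\mathbb E_p[rg_0]=\mathbb E_p[rg]+O(\|r\|_\infty\|\delta\|^2)=-(1+o(1))\mathcal I$, and $\mathbb E_p[(r+g_0)^2]\ge0$ gives the bound.

### A.4 Proof of Theorem 2

The square suggests taking $r\approx-g$. We truncate to keep $q$ nonnegative, a standard device in semiparametric statistics (cf. [9, Chapter 25]), and adjust the direction to make the constraint exact.

*Proof.* Write $G_\delta=\nabla\mathcal L(\theta^*+\delta;z)$. As $\delta\to0$, we have $G_\delta\to G_0$ pointwise and $\mathbb E_p\|G_\delta\|^2=\operatorname{tr}F(\theta^*+\delta)\to\mathbb E_p\|G_0\|^2$. Fatou's lemma, applied to $2\|G_\delta\|^2+2\|G_0\|^2-\|G_\delta-G_0\|^2\ge0$, gives $G_\delta\to G_0$ in $L^2(p)$.

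Let $T$ be $G_0\,\mathbb I(\|G_0\|\le\|\delta\|^{-1/2})$ minus its mean under $p$. Then $\|T\|\le2\|\delta\|^{-1/2}$. Also $T\to G_0$ in $L^2(p)$, because $\mathbb E_p[G_0]=0$. Thus both $A=\mathbb E_p[G_\delta T^{\mathrm T}]$ and $\mathbb E_p[TT^{\mathrm T}]$ tend to $H$. For small $\delta$, set

$$\beta=A^{-1}\mathbb E_p[G_\delta]=\delta+o(\|\delta\|),\qquad r=-T^{\mathrm T}\beta .$$

We have $\mathbb E_p[r]=0$ and $\|r\|_\infty=O(\|\delta\|^{1/2})$, so $q=(1+r)p$ is a probability distribution for small $\delta$. Moreover,

$$\mathbb E_q[G_\delta]=\mathbb E_p[G_\delta]-A\beta=0,\qquad \mathbb E_p[r^2]=\beta^{\mathrm T}\mathbb E_p[TT^{\mathrm T}]\beta=(1+o(1))\mathcal I .$$

Averaging (4) gives the stated value of $D_f(q\|p)$.

For a convex loss, averaging $\mathcal L(\theta;z)\ge\mathcal L(\theta^*+\delta;z)+G_\delta^{\mathrm T}(\theta-\theta^*-\delta)$ under $q$ shows global optimality. For a finite dataset and a $C^2$ loss, $\nabla^2\mathcal L(\theta^*+\delta;q)\to H$, which is positive definite. The stationary point is then a strict local minimizer. $\square$

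### A.5 Proof of Theorem 3

We bound $f$ from below by a function that is quadratic near $1$ and linear farther away. Comparisons of this Huber type are used in [4].

*Proof.* Let $\phi(t)=f(1+t)-f'(1)t$ for $t\ge-1$, and fix $0<b<f''(1)/2$. By (4), there is $\eta\in(0,1)$ such that $\phi(t)\ge bt^2$ for $|t|\le\eta$. Since $\phi$ is convex and $\phi(0)=0$, it follows that $\phi(t)\ge b\eta|t|$ for $|t|>\eta$.

Take $g$ as in Appendix A.3. For small $\delta$ we have $|g|\le B\|\delta\|\le\eta/2$. Then, pointwise,

$$\phi(r)\ge-b\,(2rg+g^2).$$

Where $|r|\le\eta$, this follows from $(r+g)^2\ge0$. Where $|r|>\eta$, it follows from $\eta|r|\ge2|rg|$.

The identities (5) did not use the smallness of $r$, and their error terms do not depend on $q$. Hence, uniformly in $q$,

$$D_f(q\|p)=\mathbb E_p[\phi(r)]\ \ge\ b\,\big(2\mathbb E_p[g]-\mathbb E_p[g^2]\big)=(1+o(1))\,b\,\mathcal I .$$

Since $b<f''(1)/2$ was arbitrary, (3) follows. $\square$
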